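# Sharp exponential inequalities for the iterated bootstrap and the applications to median absolute deviation and projection depth weighted mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

The median absolute deviation (MAD) of a bootstrap sample carries two errors, one from sampling and one from resampling. We ask for the best exponential bound on their sum, and for how it changes when the resampling is repeated. We prove that the Dvoretzky–Kiefer–Wolfowitz–Massart inequality survives any number of rounds with both of its sharp constants: after rounds of sizes $n_1,\dots,n_k$, the last empirical distribution function is farther than $\epsilon$ from the population one with probability at most $2\exp(-2\epsilon^2/\sum_j n_j^{-1})$. As applications, we obtain finite-sample inequalities with optimal exponents for the bootstrap median, MAD and projection depth weighted mean.

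## 1 Introduction

Let $X$ have distribution function $F$ and median $v=F^{-1}(1/2)$. Write
$$G(y)=\mathsf P(|X-v|\le y),$$
so that $\xi=G^{-1}(1/2)$ is the population MAD. The MAD of a sample is the median of the absolute deviations from the sample median, where the two central values are averaged if the sample size is even. The median and MAD are the usual ingredients of the projection depth and of the mean weighted by it (Zuo, Cui and He, 2004). Zuo (2010) proposed bootstrapping such a mean to obtain confidence intervals.

The limit theory of these statistics starts from exponential inequalities. Serfling and Mazumder (2009) bounded the probability that the sample MAD misses $\xi$ by more than $\epsilon$ by $6e^{-2n\Delta^2}$. Here $\Delta$ is a probability gap determined by $F$ and $\epsilon$, recalled in Section 3. Liu, Liu and Hu (2018), building on Zuo (2015), derived Bahadur representations for the bootstrap MAD. They compare it with the *population* value, under the joint law of the sample and the resample. Their starting point is a bound $6e^{-\sqrt2\,n\Delta^2}$, stated for sufficiently large $n$.

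This suggests a question. *What exactly does a round of resampling cost in an exponential inequality, and how do the costs of several rounds add up?*

To make it precise, fix positive integers $n_1,\dots,n_k$ and put $F^{(0)}=F$. Given the earlier rounds, let $F^{(j)}$ be the empirical distribution function of $n_j$ independent draws from $F^{(j-1)}$. Set
$$F^*=F^{(k)},\qquad \tau=\frac1{n_1}+\dots+\frac1{n_k}.$$
The case $k=1$ is plain sampling. The *ordinary bootstrap* has $k=2$ and $n_1=n_2=n$, and the double bootstrap has $k=3$. For equal sizes and general $k$, this is the neutral Wright–Fisher model.

For $k=1$, the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), with the constant of Massart (1990), reads
$$\mathsf P\Big(\sup_x|F^*(x)-F(x)|\ge\epsilon\Big)\le 2e^{-2\epsilon^2/\tau}.\tag{1}$$
Reeve (2024) gave a short martingale proof, removed Massart's restriction on $\epsilon$ in the one-sided version, and sharpened the exponent to a Kullback–Leibler divergence.

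These results do not give (1) for $k\ge2$. Applying them to each round and adding the suprema ignores the cancellation between rounds. For equal sizes this yields deviations of order $k/\sqrt n$ in place of $\sqrt{k/n}$. Already for $k=2$, the factor before the exponential grows like $\sqrt n\,\epsilon$. A factor of this kind appears in the inequality of Gazin, Blanchard and Roquain (2024) for another two-stage empirical process. Moreover, the limit law does not settle the matter. For the difference of two independent empirical distribution functions of size $n$, the analogue of (1) with $\tau=2/n$ is false for every $n<458$ (Wei and Dudley, 2012). General concentration results for the bootstrap empirical process, which describes the resampling error, are given by Maillard and Saumard (2026).

Our main result is that **(1) holds for every $k$, all sizes $n_1,\dots,n_k$ and every $F$**. In fact the one-sided probability is bounded by the exponential of its exact large deviation rate, with no factor in front. The proof uses Reeve's martingale within each round. The new step is a convexity property of the fixed point of a composition of exponential maps, which lets us combine all rounds in one supermartingale.

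For the ordinary bootstrap MAD we obtain the bound $4e^{-n\Delta^2}$ for every $n$. The constant $1$ in this exponent is optimal, so the constant $\sqrt2$ quoted above cannot be attained. When $F$ is differentiable at $v$ and $v\pm\xi$, we also obtain sub-Gaussian bounds governed by the asymptotic variance, uniformly in the number and sizes of the rounds.

We use the following notation. All probabilities are unconditional, and $\|\cdot\|$ is the supremum norm. The last sample is $X_1^*,\dots,X_{n_k}^*$, with median $\mathrm{Med}^*$ and MAD $\mathrm{MAD}^*$. We write
$$\mathrm{kl}(b,a)=b\log\frac ba+(1-b)\log\frac{1-b}{1-a},$$
with the usual conventions on the boundary of $[0,1]^2$. Let $\Gamma_1,\dots,\Gamma_k$ be the empirical distribution functions of independent uniform samples on $(0,1)$ of sizes $n_1,\dots,n_k$. By the quantile transformation we may take $F^{(j)}=\Gamma_j\circ F^{(j-1)}$. Then
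$$F^*=\Gamma\circ F,\qquad \Gamma=\Gamma_k\circ\dots\circ\Gamma_1.\tag{2}$$

Section 2 proves the main inequality and its optimality. Section 3 gives distribution-free bounds for the median and MAD, and Section 4 gives bounds with the asymptotic variance. The projection depth weighted mean is treated in Section 5, and Section 6 lists what remains open.

## 2 A sharp inequality for the bootstrap distribution function

For $0<\epsilon<1$ define
$$J(\epsilon)=\min\Big\{\sum_{j=1}^k n_j\,\mathrm{kl}(x_j,x_{j-1}):\ x_0,\dots,x_k\in[0,1],\ x_k-x_0=\epsilon\Big\}.\tag{3}$$
We shall show that $J(\epsilon)$ is the right exponent. Four lemmas are needed.

For $\rho=(\rho_1,\dots,\rho_k)\in(0,\infty)^k$, put
$$\psi_j(\theta)=\rho_jn_j(e^{\theta/n_j}-1),\qquad \Psi=\psi_1\circ\dots\circ\psi_k.$$
On $[0,\infty)$ the function $\Psi$ is strictly convex and superlinear, with $\Psi(0)=0$ and $\Psi'(0)=\prod_j\rho_j$. If $\prod_j\rho_j<1$, it therefore has exactly one positive fixed point, which we call $\theta(\rho)$. Otherwise it has none, and we set $\theta(\rho)=0$. In the language of ruin theory, $\theta(\rho)$ is Lundberg's exponent for a composition of Poisson processes.

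**Lemma 1.** *The function $\theta(\rho)$ is convex and nonincreasing in each $\rho_j$ when the other coordinates are fixed.*

*Proof of Lemma 1.* We use the standard fact that the map $b(u)\mapsto u\,b(1/u)$ preserves convexity and concavity on $(0,\infty)$.

For an increasing bijection $g$ of $(0,\infty)$, let $\tilde g(u)=1/g(1/u)$. Let $\mathcal C$ be the class of such $g$ for which both $g$ and $\tilde g$ are convex. Since $\widetilde{g\circ h}=\tilde g\circ\tilde h$, the class $\mathcal C$ is closed under composition. It contains the maps $\theta\mapsto c\theta$ with $c>0$.

It also contains $g(\theta)=e^\theta-1$. Indeed, $\tilde g(u)=u\,b(1/u)$ with $b(\theta)=\theta/(e^\theta-1)$, and
$$b''(\theta)=\frac{e^\theta\{\theta(e^\theta+1)-2(e^\theta-1)\}}{(e^\theta-1)^3}>0$$
because $\tanh(\theta/2)<\theta/2$. Hence every $\psi_i$ belongs to $\mathcal C$.

Fix $j$ and write $\Psi(\theta)=A(\rho_jB(\theta))$, where
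$$A=\psi_1\circ\dots\circ\psi_{j-1},\qquad B=\rho_j^{-1}\,\psi_j\circ\dots\circ\psi_k,$$
and $A$ is the identity if $j=1$. Both maps belong to $\mathcal C$, and neither depends on $\rho_j$. A number $\theta>0$ is a fixed point of $\Psi$ if and only if
$$\rho_j=R(\theta):=\frac{A^{-1}(\theta)}{\theta}\cdot\frac{\theta}{B(\theta)}.$$

The second factor equals $\theta\tilde B(1/\theta)$, so it is convex. It decreases strictly to $0$, because $B$ is strictly convex and superlinear with $B(0)=0$.

The first factor is nonincreasing, because $A^{-1}$ is concave and vanishes at $0$. Its reciprocal equals $\theta\,(\tilde A)^{-1}(1/\theta)$, which is positive and concave. So the first factor is convex too.

A product of positive, nonincreasing, convex functions is convex. Thus $R$ is a convex, strictly decreasing bijection from $(0,\infty)$ onto $(0,r)$, where $r=1/\prod_{i\ne j}\rho_i$. Its inverse is convex and decreasing, and tends to $0$ at $r$. It remains convex when extended by $0$ to $[r,\infty)$, and this extension is $\rho_j\mapsto\theta(\rho)$. ∎

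For $a>0$ and $b\ge0$ let $\ell(b,a)=b\log(b/a)-b+a$, and put $\ell(0,0)=0$. Maximizing the right side over $h$ shows that
$$\ell(b,a)\ge hb-a(e^h-1)\qquad\text{for all }h\in\mathbb R.\tag{4}$$

**Lemma 2.** *Let $n$ be a positive integer and let $\varphi:(0,\infty)\to\mathbb R$ be convex and nonincreasing. Define*
$$V(z,y)=\inf_{r>0}\exp\{n\ell(y,rz)-\varphi(r)\}.$$
*Suppose that $z>0$, $0\le z'\le z$, $ny$ is a nonnegative integer, and $nY\sim\mathrm{Binomial}(ny,z'/z)$. Then $\mathsf E\,V(z',Y)\le V(z,y)$.*

*Proof of Lemma 2.* The function $\varphi$ is the supremum of its supporting lines. So $\varphi(r)=\sup_{(c,\lambda)\in S}(c-n\lambda r)$ for some $S\subset\mathbb R\times[0,\infty)$.

For $y>0$,
$$\inf_{r>0}\{\ell(y,rz)+\lambda r\}=y\log(1+\lambda/z),$$
with the infimum attained at $r=y/(z+\lambda)$. For $y=0$ the infimum is $0$, also when $z=0$. Interchanging the two infima gives
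$$V(z,y)=\inf_{(c,\lambda)\in S}e^{-c}(1+\lambda/z)^{ny},$$
where the power is read as $1$ when $y=0$.

If $z'>0$, the binomial generating function gives
$$\mathsf E(1+\lambda/z')^{nY}=(1+\lambda/z)^{ny}.$$
This is the martingale identity used by Reeve (2024). If $z'=0$, the left side is $1$, which is at most the right side. The lemma follows, since the expectation of an infimum is at most the infimum of the expectations. ∎

**Lemma 3.** *For $0<\epsilon<1$,*
$$\mathsf P\big(\Gamma(t)\ge t+\epsilon\text{ for some }t\in[0,1]\big)\le\inf_{\rho}\exp\Big\{\sum_{j=1}^kn_j(\rho_j-1-\log\rho_j)-\epsilon\,\theta(\rho)\Big\}.$$

*Proof of Lemma 3.* We look for a crossing point by an iteration that reveals the $k$ uniform samples from the top, one sample at a time.

The state consists of $z=(z_1,\dots,z_k)$ and $y=(y_1,\dots,y_k)$. At all times $y_0$ denotes $(y_k-\epsilon)^+$. Start from $z_j=y_j=1$ for $1\le j\le k$, and visit the indices in the cyclic order $1,\dots,k,1,\dots$. At a visit to $j$, first replace $z_j$ by $y_{j-1}$, and then replace $y_j$ by $\Gamma_j(z_j)$.

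By induction, after every visit we have $y_j=\Gamma_j(z_j)$ and $z_j\ge y_{j-1}$ for all $j$, and no coordinate ever increases. The coordinates take finitely many values. So the state is eventually equal to some $(\bar z,\bar y)$, and $\bar z_j=\bar y_{j-1}$ for all $j$.

Define
$$H(z,y)=\inf_{\rho}\exp\Big\{\sum_{j=1}^kn_j\,\ell(y_j,\rho_jz_j)-\epsilon\,\theta(\rho)\Big\}.$$
Its value at the initial state is the bound claimed in the lemma.

We first show that $H$ is a supermartingale along the iteration. Each possible history up to a given visit prescribes the values of each $\Gamma_j$ at finitely many points, the smallest of which is the current $z_j$. Given this history, the $n_jy_j$ points of the $j$th sample that lie in $(0,z_j]$ are independent and uniform on that interval.

Suppose the next visit is to $j$. If $z_j=0$, nothing changes. Otherwise the new value $z'\le z_j$ is determined by the history, and conditionally
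$$n_j\Gamma_j(z')\sim\mathrm{Binomial}(n_jy_j,\,z'/z_j).$$
In the definition of $H$, take the infimum over $\rho_j$ first. By Lemma 1, $\varphi=\epsilon\theta$ is convex and nonincreasing in $\rho_j$. Hence, as a function of $(z_j,y_j)$, $H$ is an infimum over $(\rho_i)_{i\ne j}$ of positive multiples of functions $V$ as in Lemma 2. By that lemma, the conditional expectation of $H$ does not increase at this visit. Fatou's lemma now gives
$$\mathsf E\,H(\bar z,\bar y)\le H(\mathbf 1,\mathbf 1).\tag{5}$$

It remains to show that $H(\bar z,\bar y)\ge1$ whenever $\Gamma(t_0)\ge t_0+\epsilon$ for some $t_0$. Such a $t_0$ is positive, since $\Gamma(0)=0$. Put $t_j=\Gamma_j(t_{j-1})$. The inequalities $y_j\ge t_j$, $0\le j\le k$, hold at the start. Every visit preserves them, because the $\Gamma_j$ are nondecreasing and $t_k-\epsilon\ge t_0$. Thus $\bar y_0\ge t_0>0$, and so $\bar y_k-\bar y_0=\epsilon$.

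Given any $\rho$, set $\theta_k=\theta(\rho)$ and $\theta_{j-1}=\psi_j(\theta_j)$, so that $\theta_0=\theta_k$. By (4) with $h=\theta_j/n_j$,
$$\sum_{j=1}^kn_j\,\ell(\bar y_j,\rho_j\bar y_{j-1})\ge\sum_{j=1}^k(\theta_j\bar y_j-\theta_{j-1}\bar y_{j-1})=\epsilon\,\theta(\rho).$$
Hence $H(\bar z,\bar y)\ge1$, and the lemma follows from (5) and Markov's inequality. ∎

**Lemma 4.** *The minimum in (3) is attained in $(0,1)^{k+1}$. There is a $\rho$ for which*
$$\epsilon\,\theta(\rho)-\sum_{j=1}^kn_j(\rho_j-1-\log\rho_j)=J(\epsilon)\ge\frac{2\epsilon^2}{\tau}.$$

*Proof of Lemma 4.* The sum in (3) is lower semicontinuous on a compact set and is finite at interior points. So it has a minimizer $x$ with a finite value. Finiteness forces $x_j=x_{j-1}$ whenever $x_{j-1}\in\{0,1\}$. Since $x_k\ne x_0$, we have $0<x_0<1$.

Suppose that some $x_j\in\{0,1\}$, and take the first such $j$. Replace $x$ by $(1-s)x+sx'$, where $x'\in(0,1)^{k+1}$ is feasible and $s\downarrow0$. The $j$th term changes by $cs\log s+O(s)$ with $c>0$. By the joint convexity of $\mathrm{kl}$, every other term increases by at most $O(s)$. This contradicts minimality, so $x$ is interior.

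Now put
$$\rho_j=\frac{1-x_j}{1-x_{j-1}},\qquad \theta_j=n_j\log\frac{x_j(1-x_{j-1})}{x_{j-1}(1-x_j)}\quad(1\le j\le k),\qquad\theta_0=\theta_k.$$
The partial derivatives of $n_j\mathrm{kl}(x_j,x_{j-1})$ with respect to $x_j$ and $x_{j-1}$ are $\theta_j$ and $-\psi_j(\theta_j)$. Varying $x_1,\dots,x_{k-1}$ separately, and $x_0,x_k$ together, gives
$$\theta_{j-1}=\psi_j(\theta_j),\qquad1\le j\le k.$$
So all the $\theta_j$ have the same sign. The sign of $\theta_j$ is that of $x_j-x_{j-1}$, and these differences sum to $\epsilon$. Hence $\theta_k$ is a positive fixed point of $\Psi$, that is, $\theta_k=\theta(\rho)$.

Direct substitution gives
$$n_j\mathrm{kl}(x_j,x_{j-1})=\theta_jx_j+n_j\log\rho_j,\qquad x_{j-1}\psi_j(\theta_j)=n_j(1-\rho_j).$$
Therefore
$$n_j\mathrm{kl}(x_j,x_{j-1})=\theta_jx_j-\theta_{j-1}x_{j-1}-n_j(\rho_j-1-\log\rho_j),$$
and summing over $j$ proves the equality. Finally, the Pinsker and Cauchy–Schwarz inequalities give
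$$J(\epsilon)\ge2\sum_jn_j(x_j-x_{j-1})^2\ge2\epsilon^2/\tau.\qquad∎$$

We can now state the main result.

**Theorem 1.** *For every distribution function $F$, every $k\ge1$, all $n_1,\dots,n_k\ge1$ and $0<\epsilon<1$,*
$$\mathsf P\Big(\sup_x\{F^*(x)-F(x)\}>\epsilon\Big)\le e^{-J(\epsilon)}\le e^{-2\epsilon^2/\tau}.$$
*The same bound holds for $\sup_x\{F(x)-F^*(x)\}$. Consequently, for every $\epsilon>0$,*
$$\mathsf P(\|F^*-F\|\ge\epsilon)\le2e^{-2\epsilon^2/\tau}.$$

*Proof of Theorem 1.* The first bound follows from (2) and Lemmas 3 and 4. Applying it to $-X$ bounds $\sup_x\{F(x-)-F^*(x-)\}$, which equals $\sup_x\{F(x)-F^*(x)\}$. For $\epsilon\le1$, add the two bounds at $\epsilon'<\epsilon$ and let $\epsilon'\uparrow\epsilon$. The case $\epsilon>1$ is trivial. ∎

The next theorem shows that these bounds are optimal for each number of rounds and each set of ratios between the sizes.

**Theorem 2.** *Let $F$ be continuous. Fix $n_1,\dots,n_k$, with the corresponding $J$ and $\tau$, and let $F_r^*$ be obtained with sizes $rn_1,\dots,rn_k$. For $0<\epsilon<1$ and $s>0$, as $r\to\infty$,*
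$$\frac1r\log\mathsf P\big(\sup(F_r^*-F)>\epsilon\big)\to-J(\epsilon),$$
$$\mathsf P\big(\sup(F_r^*-F)>s\sqrt{\tau/r}\big)\to e^{-2s^2},\qquad \mathsf P\big(\|F_r^*-F\|>s\sqrt{\tau/r}\big)\to2\sum_{i\ge1}(-1)^{i-1}e^{-2i^2s^2}.$$
*Thus the exponents in Theorem 1 cannot be multiplied by a constant greater than $1$, and the factors $1$ and $2$ in front cannot be reduced.*

*Proof of Theorem 2.* For the first limit, Theorem 1 gives the upper bound. For the lower bound we use the standard estimate
$$\mathsf P(\mathrm{Binomial}(n,a)=nb)\ge(n+1)^{-1}e^{-n\,\mathrm{kl}(b,a)},\qquad nb\in\{0,\dots,n\}.\tag{6}$$
Take the interior minimizer $x$ of Lemma 4 and a point $a$ with $F(a)=x_0$. Choose multiples $x_{j,r}$ of $1/(rn_j)$ with $x_{j,r}\to x_j$ and $x_{k,r}>x_k$. By (6), the event that $F^{(j)}(a)=x_{j,r}$ for $1\le j\le k$ has probability at least $\exp\{-rJ(\epsilon)+o(r)\}$. On this event $F_r^*(a)-F(a)>\epsilon$.

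For the other limits, write
$$\Gamma(t)-t=\sum_{j=1}^k\{\Gamma_j(t_{j-1})-t_{j-1}\},\qquad t_0=t,\quad t_j=\Gamma_j(t_{j-1}).$$
Each $t_{j-1}$ converges to $t$ uniformly, in probability. By Donsker's theorem and independence, $\sqrt{r/\tau}\,\{\Gamma(t)-t\}$ converges weakly to $\sum_j(n_j\tau)^{-1/2}B_j(t)$, where the $B_j$ are independent Brownian bridges. This sum is a standard Brownian bridge, so the limits are the Smirnov and Kolmogorov laws. The last series is asymptotic to $2e^{-2s^2}$ as $s\to\infty$, which gives the final assertion. ∎

## 3 Distribution-free inequalities for the bootstrap median and MAD

Serfling and Mazumder (2009) and Liu, Liu and Hu (2018) also consider modified MADs, in which the central order statistics are replaced by others. Theorem 1 handles all of these at once.

Call $a$ a $p$-quantile of a distribution function $Q$ if $Q(a-)\le p\le Q(a)$. Let $v_p^*$ be any $p$-quantile of $F^*$, and let $\xi^*_{p,q}$ be any $q$-quantile of the numbers $|X_i^*-v_p^*|$. Define
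$$\delta_p(\epsilon)=\min\big\{F(v+\epsilon)-p,\ p-F((v-\epsilon)-)\big\},$$
$$\Delta_{p,q}(\epsilon)=\min\big\{\delta_p(\epsilon/2),\ G(\xi+\epsilon/2)-q,\ q-G((\xi-\epsilon/2)-)\big\}.$$
We omit the subscripts when $p=q=1/2$. For continuous $F$, the gaps used in those two papers equal $\Delta(\epsilon)+O(1/n)$.

**Theorem 3.** *Let $F$, $k$ and $n_1,\dots,n_k$ be arbitrary, and let $u>0$.*

*(i) With probability at least $1-2e^{-2u^2/\tau}$, we have $|v_p^*-v|\le\epsilon$ simultaneously for all $p,\epsilon$ with $\delta_p(\epsilon)\ge u$.*

*(ii) With probability at least $1-4e^{-2u^2/\tau}$, we have $|v_p^*-v|\le\epsilon/2$ and $|\xi_{p,q}^*-\xi|\le\epsilon$ simultaneously for all $p,q,\epsilon$ with $\Delta_{p,q}(\epsilon)\ge u$.*

*In particular, the ordinary bootstrap satisfies, for all $n$ and all $\epsilon>0$,*
$$\mathsf P(|\mathrm{Med}^*-v|>\epsilon)\le2e^{-n\delta(\epsilon)^2},\qquad\mathsf P(|\mathrm{MAD}^*-\xi|>\epsilon)\le4e^{-n\Delta(\epsilon)^2}.\tag{7}$$

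*Proof of Theorem 3.* If $\|F^*-F\|<u\le\delta_p(\epsilon)$, then
$$F^*((v-\epsilon)-)<p<F^*(v+\epsilon).$$
This forces $|v_p^*-v|\le\epsilon$, so (i) follows from Theorem 1.

Let $G^*$ be the empirical distribution function of the $|X_i^*-v|$. It arises from $G$ by the same resampling scheme, so Theorem 1 applies to it. With the probability stated in (ii), both $\|F^*-F\|<u$ and $\|G^*-G\|<u$.

On this event, let $\Delta_{p,q}(\epsilon)\ge u$. Then $|v_p^*-v|\le\epsilon/2$, so $|X_i^*-v_p^*|$ and $|X_i^*-v|$ differ by at most $\epsilon/2$. The proportion of the $|X_i^*-v_p^*|$ not exceeding $\xi+\epsilon$ is therefore at least $G^*(\xi+\epsilon/2)>q$. The proportion below $\xi-\epsilon$ is at most $G^*((\xi-\epsilon/2)-)<q$. This proves (ii). Taking $p=q=1/2$ and $\tau=2/n$ gives (7). ∎

For a single choice of $p,q,\epsilon$, the Hoeffding–Azuma inequality would also give these bounds. Theorem 1 makes them simultaneous at no cost. We next show that the exponent for the MAD cannot be improved.

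**Theorem 4.** *For every $c>1$ there are an $\epsilon>0$ and a symmetric $F$ with a continuous positive density such that the ordinary bootstrap satisfies*
$$e^{cn\Delta(\epsilon)^2}\,\mathsf P(|\mathrm{MAD}^*-\xi|>\epsilon)\to\infty,\qquad n\to\infty.$$

*Proof of Theorem 4.* For $0<d<1/8$, take $F$ symmetric about $0$, with a continuous positive density, such that
$$G(\tfrac18)=\tfrac14,\quad G(\tfrac78)=\tfrac38,\quad G(1)=\tfrac12,\quad G(\tfrac98)=\tfrac12+d,\quad G(\tfrac32)=\tfrac12+d+d^2.$$
Then $v=0$ and $\xi=1$. For $\epsilon=1/4$ we have $\delta(\epsilon/2)=1/8$ and $\Delta(\epsilon)=d$.

Applying (6) to the two rounds gives $\mathsf P(G^*(3/2)<1/2)\ge e^{-n\kappa+o(n)}$, where
$$\kappa=\mathrm{kl}\big(\tfrac12+\tfrac d2,\ \tfrac12+d+d^2\big)+\mathrm{kl}\big(\tfrac12-d^2,\ \tfrac12+\tfrac d2\big)=d^2+O(d^3).$$
If $G^*(3/2)<1/2$ and $|\mathrm{Med}^*|\le1/8$, then more than half of the absolute deviations exceed $11/8$. In that case $\mathrm{MAD}^*>\xi+\epsilon$. By (7),
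$$\mathsf P(\mathrm{MAD}^*>\xi+\epsilon)\ge e^{-n\kappa+o(n)}-2e^{-n/64}.$$
It suffices to take $d$ so small that $\kappa<\min\{cd^2,1/64\}$. ∎

**Remark 1.** With $c=\sqrt2$ and $n$ odd, Theorem 4 shows that Lemma 3 of Liu, Liu and Hu (2018) does not hold as stated. Its proof uses, inside an expectation, a bound on $F^{(1)}$ that holds only from a random index onward. Theorem 3 can be used in its place, and the rates of convergence they derive from that lemma are unaffected.

## 4 Joint inequality with the asymptotic variance for the bootstrap median and MAD

The bounds of Section 3 have the best exponent over all $F$. We now look for the best exponent at a given $F$, under the following condition.

**(A)** $F$ is differentiable at $v$ and $v\pm\xi$, and both $F'(v)$ and $G'(\xi)=F'(v-\xi)+F'(v+\xi)$ are positive.

Under (A) we have $\xi>0$ and $F(v)=G(\xi)=1/2$. Put $\beta=F'(v-\xi)-F'(v+\xi)$. The influence functions of the median and MAD are
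$$h_1(x)=\frac{\frac12-\mathbf 1(x\le v)}{F'(v)},\qquad h_2(x)=\frac{\frac12-\mathbf 1(v-\xi<x\le v+\xi)+\beta h_1(x)}{G'(\xi)}.$$
The sign of $\beta$ here agrees with the covariance matrix in Theorem 5 of Liu, Liu and Hu (2018); it is reversed in their displayed representations. The four intervals cut out by $v$ and $v\pm\xi$ all have positive probability. Hence every nontrivial linear combination of $h_1(X)$ and $h_2(X)$ has positive variance.

We begin with two inequalities of Bernstein type, valid for any $F$.

**Lemma 5.** *Suppose that $|h|\le b$, $\int h\,dF=0$ and $\int h^2dF\le\sigma^2$, where $b,\sigma>0$. Then, for $\epsilon>0$ and $\lambda=2\epsilon/\{\tau(2\sigma^2+b\epsilon)\}$,*
$$\mathsf P\Big(\int h\,dF^*\ge\epsilon\Big)\le e^{-\lambda\epsilon}\,\mathsf E\exp\Big(\lambda\int h\,dF^*\Big)\le\exp\Big\{-\frac{\epsilon^2}{\tau(2\sigma^2+b\epsilon)}\Big\}.$$

*Proof of Lemma 5.* Take all $\rho_j=1$ in the definitions of $\psi_j$ and $\Psi$. For bounded $g$,
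$$\mathsf E\Big[\exp\Big(\int g\,dF^{(j)}\Big)\,\Big|\,F^{(j-1)}\Big]=\Big(\int e^{g/n_j}dF^{(j-1)}\Big)^{n_j}\le\exp\Big(\int\psi_j(g)\,dF^{(j-1)}\Big).$$
Iterating gives $\log\mathsf E\exp(\int g\,dF^*)\le\int\Psi(g)\,dF$.

For $x>0$ we have $1/(e^x-1)\ge1/x-1/2$. Hence $1/\psi_j(u)\ge1/u-1/(2n_j)$ for $u>0$, and so $1/\Psi(u)\ge1/u-\tau/2$. The power series of $\Psi$ has nonnegative coefficients and begins with $u$. Therefore
$$\Psi(u)-u\le\Psi(|u|)-|u|\le\frac{\tau u^2}{2-\tau|u|},\qquad|u|<2/\tau.$$
Our $\lambda$ satisfies $\lambda b<2/\tau$. With $g=\lambda h$ we obtain
$$\log\mathsf E\exp\Big(\lambda\int h\,dF^*\Big)\le\frac{\tau\lambda^2\sigma^2}{2-\tau\lambda b}=\frac{\lambda\epsilon}2.$$
This proves the second inequality. The first is Markov's. ∎

**Lemma 6.** *Let $D=F^*-F$ and $0<p\le1/2$. If $a<b$ and $F(b)-F(a)\le p$, then for $\epsilon>0$,*
$$\mathsf P\Big(\sup_{a\le x\le b}|D(x)-D(a)|>\epsilon\Big)\le2\exp\Big\{-\frac{\epsilon^2}{\tau(4p+\epsilon)}\Big\}.$$

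*Proof of Lemma 6.* Generate the first sample as $F^{-1}(U_i)$ with independent uniform $U_i$, and generate the later ones by resampling indices. Then $F^*=W\circ F$, where $W(t)=\sum_iw_i\mathbf 1(U_i\le t)$. The weights $w_i\ge0$ sum to $1$ and are independent of the $U_i$. The function $W$ is the outcome of the same scheme started from the uniform law.

Put $t_0=F(a)$ and $q=F(b)-F(a)$. Given the weights,
$$Z_s=\frac{W(t_0+s)-W(t_0)-s}{1-s}=1-\sum_iw_i\frac{\mathbf 1\{U_i\notin(t_0,t_0+s]\}}{1-s},\qquad0\le s\le q,$$
is a martingale. The supremum in the lemma is at most $\sup_s|Z_s|$.

We have $Z_q=\int h\,dW$ with $h=(\mathbf 1_{(t_0,t_0+q]}-q)/(1-q)$. This function satisfies $|h|\le1$, and under the uniform law it has mean $0$ and variance at most $2p$. Apply Doob's inequality to $e^{\pm\lambda Z_s}$, average over the weights, and use Lemma 5. ∎

These lemmas give a Bahadur representation that is uniform over all resampling schemes. Below, $O(\epsilon)$ and $o(\epsilon)$ refer to $\epsilon\downarrow0$. They denote quantities with nonrandom bounds that do not depend on $k$ or on $n_1,\dots,n_k$.

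**Theorem 5.** *Assume (A) and let $M>0$. There is an $\epsilon_0=\epsilon_0(F,M)>0$ such that, for all $k$, all $n_1,\dots,n_k$ and $0<\epsilon\le\epsilon_0$, there is an event $E_\epsilon$ with*
$$\mathsf P(E_\epsilon^c)\le8e^{-M\epsilon^2/\tau}$$
*on which $\|F^*-F\|$, $\mathrm{Med}^*-v$ and $\mathrm{MAD}^*-\xi$ are $O(\epsilon)$, and*
$$\mathrm{Med}^*-v=\int h_1\,dF^*+o(\epsilon),\qquad\mathrm{MAD}^*-\xi=\int h_2\,dF^*+o(\epsilon).$$

*Proof of Theorem 5.* By (A), there is an $L=L(F,M)$ such that $\Delta(L\epsilon)\ge2\sqrt M\epsilon$ for small $\epsilon$. Let $E_\epsilon$ be the event that $\|D\|<\sqrt M\epsilon$ and
$$\sup_{|x-a|\le2L\epsilon}|D(x)-D(a)|\le2\epsilon^{5/4}\qquad\text{for each }a\in\{v-\xi,\,v,\,v+\xi\}.$$

By Theorem 1, the first condition fails with probability at most $2e^{-2M\epsilon^2/\tau}$. For small $\epsilon$, the increment of $F$ over each of the three intervals is at most $C\epsilon$, where $C=C(F,M)$. By Lemma 6, each of the other three conditions fails with probability at most
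$$2\exp\Big\{-\frac{\epsilon^{5/2}}{\tau(4C\epsilon+\epsilon^{5/4})}\Big\}\le2e^{-M\epsilon^2/\tau},$$
provided $\epsilon_0$ is small enough. This proves the bound on $\mathsf P(E_\epsilon^c)$.

Now work on $E_\epsilon$, and write $m=\mathrm{Med}^*$ and $s=\mathrm{MAD}^*$. Since $\|G^*-G\|\le2\|D\|<2\sqrt M\epsilon$, the proof of Theorem 3 gives $|m-v|\le L\epsilon/2$ and $|s-\xi|\le L\epsilon$. In particular $s>0$ for small $\epsilon$.

For each of the three points $a$, uniformly in $|x-a|<2L\epsilon$, both $F^*(x)$ and $F^*(x-)$ equal
$$F^*(a)+F'(a)(x-a)+o(\epsilon).\tag{8}$$
By the definitions of $m$ and $s$, whether or not there are ties,
$$F^*(m-)\le\tfrac12\le F^*(m),$$
$$F^*((m+s)-)-F^*(m-s)\le\tfrac12\le F^*(m+s)-F^*((m-s)-).$$
Inserting (8) gives
$$\tfrac12=F^*(v)+F'(v)(m-v)+o(\epsilon),$$
$$\tfrac12=F^*(v+\xi)-F^*(v-\xi)+G'(\xi)(s-\xi)-\beta(m-v)+o(\epsilon).$$
Solving for $m-v$ and $s-\xi$ completes the proof. ∎

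**Theorem 6.** *Assume (A). Let $(\lambda_1,\lambda_2)\ne(0,0)$ and $\sigma^2=\mathrm{var}[\lambda_1h_1(X)+\lambda_2h_2(X)]$. For every $\eta\in(0,1)$ there is an $\epsilon_0>0$, depending only on $F,\lambda_1,\lambda_2$ and $\eta$, such that*
$$\mathsf P\big(|\lambda_1(\mathrm{Med}^*-v)+\lambda_2(\mathrm{MAD}^*-\xi)|>\epsilon\big)\le2\exp\Big\{-(1-\eta)\frac{\epsilon^2}{2\tau\sigma^2}\Big\}$$
*for all $k$, all $n_1,\dots,n_k$ and $0<\epsilon\le\epsilon_0$.*

*Proof of Theorem 6.* Put $t=\epsilon^2/(2\tau\sigma^2)$. If $t\le\log2$, the bound is at least $1$. So assume $t>\log2$.

Choose $M$ so large that $8\cdot2^{1-2M\sigma^2}\le2-2^{1-\eta/2}$. Apply Theorem 5, and apply Lemma 5 to $\pm h$, where $h=\lambda_1h_1+\lambda_2h_2$. For small $\epsilon$, the probability in question is at most
$$2\exp\Big\{-\frac{(\epsilon-o(\epsilon))^2}{\tau(2\sigma^2+\|h\|\epsilon)}\Big\}+8e^{-M\epsilon^2/\tau}\le2e^{-(1-\eta/2)t}+8e^{-2M\sigma^2t}.$$
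Since $t>\log2$, the right side is at most
$$e^{-(1-\eta)t}\big\{2^{1-\eta/2}+8\cdot2^{1-2M\sigma^2}\big\}\le2e^{-(1-\eta)t}.\qquad∎$$

**Remark 2.** For the ordinary bootstrap, the statistic in Theorem 6 divided by $\sqrt\tau$ converges to $N(0,\sigma^2)$. This is Theorem 5 of Liu, Liu and Hu (2018), under (A) and continuity of $F$ near $v\pm\xi$. So $1-\eta$ cannot be replaced by any constant greater than $1$. Passing from a linearization to tail estimates is familiar from the theory of moderate deviations; see Gao and Zhao (2011). The bound here holds at every sample size, and $\epsilon_0$ does not depend on the resampling scheme.

## 5 An application to the projection depth weighted mean of a bootstrap sample

Let $w\ge0$ be a weight function on $[0,1]$, and put $\omega(y)=w(1/(1+|y|))$. The projection depth weighted mean and its bootstrap version are
$$\mu=\frac{\int x\,\omega\big(\frac{x-v}{\xi}\big)\,dF(x)}{\int\omega\big(\frac{x-v}{\xi}\big)\,dF(x)},\qquad \mathrm{PWM}^*=\frac{\int x\,\omega\big(\frac{x-\mathrm{Med}^*}{\mathrm{MAD}^*}\big)\,dF^*(x)}{\int\omega\big(\frac{x-\mathrm{Med}^*}{\mathrm{MAD}^*}\big)\,dF^*(x)}.$$
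If $\mathrm{MAD}^*$ or the last denominator vanishes, $\mathrm{PWM}^*$ may be given any value. We assume the following.

**(B)** $w(t)/t$ extends to a continuously differentiable function on $[0,1]$, and $d=\int\omega((x-v)/\xi)\,dF(x)>0$.

The first part holds if $w$ is continuously differentiable, vanishes at $0$, and is twice continuously differentiable near $0$. No moment of $F$ is required.

Define
$$g_{a,s}(x)=(x-\mu)\,\omega\Big(\frac{x-a}s\Big),\qquad Q(a,s)=\int g_{a,s}\,dF.$$
The proof below shows that $Q$ is differentiable at $(v,\xi)$. Writing $(c_1,c_2)$ for its gradient there, the influence function of $\mu$ is
$$K=(g_{v,\xi}+c_1h_1+c_2h_2)/d.$$

**Theorem 7.** *Assume (A), (B) and $\mathrm{var}[K(X)]>0$. For every $\eta\in(0,1)$ there is an $\epsilon_0=\epsilon_0(F,w,\eta)>0$ such that*
$$\mathsf P(|\mathrm{PWM}^*-\mu|>\epsilon)\le2\exp\Big\{-(1-\eta)\frac{\epsilon^2}{2\tau\,\mathrm{var}[K(X)]}\Big\}$$
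*for all $k$, all $n_1,\dots,n_k$ and $0<\epsilon\le\epsilon_0$.*

*Proof of Theorem 7.* Put $\chi(y)=y\,\omega(y)$. With $t=1/(1+|y|)$ we have $\chi(y)=\mathrm{sign}(y)(1-t)w(t)/t$. By (B), $\omega$ and $\chi$ are bounded and continuous. Away from $0$ they have continuous derivatives bounded by $C(1+|y|)^{-2}$. Also,
$$g_{a,s}(x)=s\,\chi\Big(\frac{x-a}s\Big)+(a-\mu)\,\omega\Big(\frac{x-a}s\Big).$$

Two consequences follow. First, $g_{a,s}(x)$ and $\omega((x-a)/s)$ are Lipschitz in $(a,s)$ near $(v,\xi)$, uniformly in $x$. They are differentiable at $(v,\xi)$ for each $x\ne v$, and $F$ has no atom at $v$. By dominated convergence, $Q$ is differentiable at $(v,\xi)$. The definition of $\mu$ gives $Q(v,\xi)=0$.

Second, $\omega'$ and $\chi'$ are integrable, and translations and dilations act continuously on $L^1(\mathbb R)$. So $g_{v,\xi}$ has finite total variation, and the total variation of $g_{a,s}-g_{v,\xi}$ tends to $0$ as $(a,s)\to(v,\xi)$.

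For a function $g$ of total variation $\mathrm{TV}(g)$, integration by parts gives
$$\Big|\int g\,d(F^*-F)\Big|\le\mathrm{TV}(g)\,\|F^*-F\|.\tag{9}$$
Fix $M$ and work on the event $E_\epsilon$ of Theorem 5, with $m=\mathrm{Med}^*$ and $s=\mathrm{MAD}^*$. By (9) and that theorem,
$$\int g_{m,s}\,dF^*=Q(m,s)+\int g_{v,\xi}\,d(F^*-F)+o(\epsilon)=d\int K\,dF^*+o(\epsilon),$$
$$\int\omega\Big(\frac{x-m}s\Big)\,dF^*(x)=d+O(\epsilon).$$
The function $K$ is bounded, has mean zero under $F$, and has finite total variation. So $\int K\,dF^*=O(\epsilon)$ by (9). Dividing the first expansion by the second gives
$$\mathrm{PWM}^*-\mu=\int K\,dF^*+o(\epsilon)\qquad\text{on }E_\epsilon.$$
The proof of Theorem 6 now applies with $h=K$. ∎

For the ordinary bootstrap, take $\epsilon=n^{-1/2}$ and $M$ arbitrarily large in the last display. It follows that $\sqrt n(\mathrm{PWM}^*-\mu)$ has the same limit as $\sqrt n\int K\,dF^*$, namely $N(0,2\,\mathrm{var}[K(X)])$. So here too $1-\eta$ cannot be replaced by a constant greater than $1$.

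## 6 Concluding remarks

In every inequality above, a round of resampling of size $n$ costs an addition of $1/n$ to $\tau$, and the constants stay the same. For example, $F^*\pm\sqrt{(\tau/2)\log(2/\alpha)}$ is a confidence band for $F$ of level at least $1-\alpha$ that uses only the last sample and the sizes. For a Wright–Fisher population of size $n$, Theorem 1 bounds the probability of a uniform drift of $\epsilon$ after $k$ generations by $2e^{-2n\epsilon^2/k}$.

Three points are not settled here. The exact variance of $F^*(x)$ is $F(x)\{1-F(x)\}\{1-\prod_j(1-1/n_j)\}$, and we do not know whether the last factor can replace the larger quantity $\tau$ in (1). We have shown that the exponent for the MAD in (7) is optimal, but not that the factor $4$ is. Finally, the proof of Lemma 3 relies on the ordering of the real line, so the projection depth in higher dimensions would need a different argument.
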